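# Learnable but not Imputable: On When Learning with Missing Data Reduces to Imputation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incomplete training data can be passed to a specialized learner, or they can be imputed once and then analyzed as if they were complete. We ask when the second route can match the first. We call a problem *imputable* if a single completed dataset preserves the risk differences between all models in the class. We work with finite, arbitrarily large feature and label spaces and complete test data. Missingness may be not at random, subject to known convex constraints that do not involve the label. For a family of bounded losses that includes the 0–1, squared and logistic losses, we prove three results: 1) every properly learnable subproblem of a class is imputable, uniformly over feature encodings and missingness models, if and only if the class is online learnable, which for binary classification means that its Littlestone dimension is finite; 2) for binary classification with categorical features, and for proper learning of norm-bounded linear and kernel models, any learner can be converted into an imputer with polynomially more data; 3) thresholds under an explicit missing-at-random mechanism are properly learnable at nearly the complete-data rate, while the sample size needed to impute them is unbounded. The results concern sample size, not running time.

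**Keywords:** Imputation · Missing Data · Learnability · Online Learning · Littlestone Dimension

## 1 Introduction

Imputation separates the treatment of missing values from the analysis of the data. One party completes the dataset, and others then fit, regularize and compare models with ordinary tools [21]. This is convenient, but it asks a lot of the completed dataset. It is natural to suspect that some problems can be solved from the incomplete data directly, and yet cannot be handled in this way.

Campagner [8] studied learnability under imputation in the framework of statistical learning theory. The central condition of that work, noise risk stability, requires that the empirical risk on the imputed data not be much smaller than that on the complete data. The associated definition of learnability asks for a vanishing error only when the imputed rows approach the true ones. This cannot happen when a missing feature is noisy given the observed ones. It is therefore left open when a good imputation *exists*, and how it compares with the best procedure of any kind.

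Other work treats particular models. For complete test data, direct learners and lower bounds are known for linear prediction from few attributes [7], for logistic regression [20] and for margin halfspaces under independent erasures [13]. For incomplete test data, imputation followed by a sufficiently flexible learner is known to be consistent [15], and finite-sample bounds are available for linear models [5]. To our knowledge, no earlier result compares imputation with arbitrary learners for general classes and mechanisms.

In this article we make that comparison, for finite feature and label spaces, label-free constraints on the missingness, and the losses described in Section 2. We give three contributions. First, we characterize the classes for which learning always reduces to imputation. When all subclasses, finite subdomains and feature encodings are allowed, proper learnability implies imputability exactly for the online learnable classes. Second, we give black-box reductions with explicit bounds that do not depend on the missingness. For binary classification with $d$ binary features, *any* learner that has excess risk $\epsilon$ from $m$ rows yields an imputer that has error $O(\epsilon)$ from $O(md/\epsilon^2)$ rows. For proper learners of norm-bounded kernel models, the overhead is dimension-free. Third, we construct a mechanism under which thresholds are learnable but not imputable. Thus the classical equivalence between learning a binary class and uniformly estimating its risks fails with missing data, already in VC dimension one.

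The closest earlier arguments come from differential privacy. Gupta et al. [11] used an agnostic learner as a distinguisher in order to build synthetic data, and Bousquet et al. [6] extended this to Littlestone classes. Our Theorem 2 adapts their scheme. Two further steps are needed here. The scheme negates a loss by flipping labels, which is impossible for the squared and logistic losses, so Theorem 3 needs a different argument. Moreover, private learnability already forces finite Littlestone dimension [2], whereas learnability from incomplete data does not. Theorem 4 shows that the dimension is nevertheless a real obstruction.

## 2 Background and Mathematical Notation

Let $X$ be a finite set of $d$-dimensional feature vectors, $Y$ a finite set of labels, and $Z=X\times Y$. A *pattern* is a set $o\subseteq\{1,\dots,d\}$. The *observed row* of $(x,y,o)$ is $(x,y)$ with the features in $o$ replaced by $\perp$.

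A *missingness model* $K$ assigns to each $x\in X$ a nonempty closed convex set $K_x$ of distributions over patterns. A *source* is a law of $(x,y,o)$ under which the conditional law of $o$ given $(x,y)$ lies in $K_x$. Its marginal on $Z$ is the *data distribution* $\mathcal D$. Procedures know $K$ but not the source.

Singleton sets $K_x$ describe any known mechanism that ignores the label, including mechanisms that depend on the hidden values. Larger sets describe unknown mechanisms, such as an adversary who deletes a bounded number of features from each row. The set of sources is compact and has the following properties, the last two by convexity of $K_x$.

- **(S1)** Every known distribution on $Z$ is the data distribution of a source that we can simulate.
- **(S2)** A mixture of sources is a source.
- **(S3)** Replacing the label by a function of $(x,y)$ and independent randomness turns a source into a source.

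Models map $X$ to a set $W$ of predictions, and the loss is $l:W\times Y\to[0,1]$. We write $l_h(x,y)=l(h(x),y)$ and $\nu(f)=\int f\,d\nu$, so that the true risk is $R_{\mathcal D}(h)=\mathcal D(l_h)$. A dataset $S$ is identified with its empirical distribution, so that $\hat R_S(h)=S(l_h)$. For a class $\mathcal H$ and a signed measure $\nu$, let

$$\|\nu\|_{\mathcal H}=\sup_{h,h'\in\mathcal H}\nu(l_h-l_{h'}),\qquad u_{\mathcal H}(n)=\sup_{\mathcal D}\ \mathbb E_{S\sim\mathcal D^n}\|S-\mathcal D\|_{\mathcal H}.$$

The first quantity is a seminorm. The second is the rate of uniform convergence with complete data.

We consider two kinds of loss. A loss is *symmetric* if $Y=\{\pm1\}$ and $l(a,1)+l(a,-1)=1$ for all $a\in W$. The binary 0–1, ramp and sigmoid losses are symmetric.

Let $\Delta(a,b)=\max_y|l(a,y)-l(b,y)|$. A loss is *$(\kappa,q)$-identifiable*, with $\kappa\in(0,1]$, if there are a set $Y_0$ of $q$ labels and distributions $\eta_a$ on $Y_0$ such that

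$$\mathbb E_{y\sim\eta_a}[l(b,y)-l(a,y)]\ge\kappa\,\Delta(a,b)^2\qquad\text{for all }a,b\in W. \tag{1}$$

The multiclass 0–1 loss is $(1,|Y|)$-identifiable. For $W=[-1,1]$ and $\{\pm1\}\subseteq Y\subseteq[-1,1]$, the squared loss $(a-y)^2/4$ is $(1/4,2)$-identifiable: take $\eta_a$ on $\{\pm1\}$ with mean $a$. For $W=[-1,1]$ and $Y=\{\pm1\}$, the logistic loss $\ln(1+e^{-Bya})/\ln(1+e^B)$ is identifiable by strong convexity, with $\eta_a(1)=1/(1+e^{-Ba})$ and $\kappa$ depending only on $B$.

The *sequential Rademacher complexity* of a class $\mathcal F$ of bounded functions is

$$\mathfrak R_r(\mathcal F)=\sup_{z_1,\dots,z_r}\mathbb E\sup_{f\in\mathcal F}\frac1r\sum_{t=1}^r\xi_tf(z_t).$$

Here the $\xi_t$ are independent uniform signs, and each point $z_t$ is a function of $\xi_1,\dots,\xi_{t-1}$, so that the points form a binary tree. Such a tree is *$\alpha$-shattered* if there is a real-valued witness tree $(s_t)$ such that, for every sign sequence, some $f\in\mathcal F$ satisfies $\xi_t(f(z_t)-s_t)\ge\alpha/2$ for all $t$. The *dual* of a class is obtained by exchanging the roles of functions and points. We use the following known facts.

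- **(R1)** Suppose that a player repeatedly chooses a distribution over finitely many actions, and an opponent replies with a move. If $\mathcal F$ consists of the losses of the actions, viewed as functions of the move, then the minimax average regret after $r$ rounds is at most $2\mathfrak R_r(\mathcal F)$ [19, Theorem 7].
- **(R2)** $\mathfrak R_r(\mathcal F)\to0$ if and only if, for each $\alpha>0$, the $\alpha$-shattered trees have bounded depth [19, Theorem 10]. A class has this property if and only if its dual does [3, Proposition 3].
- **(R3)** For an i.i.d. sample $S$ of size $n$ from $\mathcal D$, $\mathbb E\sup_f(\mathcal D-S)(f)\le2\mathfrak R_n(\mathcal F)$. Also $\mathfrak R_r(-\mathcal F)=\mathfrak R_r(\mathcal F)$, and $\mathfrak R_r(\mathcal F)\le\sqrt{2\ln|\mathcal F|/r}$ for finite $[-1,1]$-valued classes [19, Sections 3–4].

We call $\mathcal H$ *online learnable* if its loss class $\{l_h:h\in\mathcal H\}$ has the property in (R2). For the binary 0–1 loss, this means that $\mathcal H$ has finite Littlestone dimension. For a class of models $\mathcal G$, we write $\rho_{\mathcal G}(r)$ for the sequential Rademacher complexity of the dual loss class $\{g\mapsto l_g(z):z\in Z\}$.

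## 3 Learnability and Imputability

We begin with the two notions to be compared. All procedures may be randomized, and accuracies are positive.

**Definition 1.** *An* $(m,\epsilon)$-learner *for $\mathcal H$ maps $m$ i.i.d. observed rows to a model $g$ such that, for every source,*
$$\mathbb E\,R_{\mathcal D}(g)\le\inf_{h\in\mathcal H}R_{\mathcal D}(h)+\epsilon .$$
*It is* proper *if its output always lies in $\mathcal H$.*

**Definition 2.** *A* completion *of $n$ observed rows is a dataset $T\in Z^n$ that agrees with all their labels and visible features. An* $(n,\gamma)$-imputer *for $\mathcal H$ maps $n$ i.i.d. observed rows to a completion $T$ such that, for every source,*
$$\mathbb E\|T-\mathcal D\|_{\mathcal H}\le\gamma .$$

Definition 2 says that the analyst can use $T$ in place of the complete data. For any subclass of $\mathcal H$ and any penalty $\Omega$, a minimizer of $\hat R_T+\Omega$ minimizes $R_{\mathcal D}+\Omega$ up to $\|T-\mathcal D\|_{\mathcal H}$. In particular, an imputer followed by empirical risk minimization is a proper learner.

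The definition is also a uniform counterpart of noise risk stability. Let $S$ be the unobserved complete dataset. If $\mathcal H$ contains a constant model, that model has the same empirical risk on $S$ and $T$. Hence
$$\mathbb E\sup_{h\in\mathcal H}|\hat R_S(h)-\hat R_T(h)|\le\gamma+u_{\mathcal H}(n).$$
This controls the gap studied in [8] for all algorithms at once, without requiring any imputed row to be close to the true one.

Now let $\mathcal H$ be a class on an arbitrary, possibly infinite, domain $U$. A *subproblem* of $\mathcal H$ consists of a nonempty subclass, a finite set $X\subseteq U$ encoded injectively by feature vectors, and a missingness model on $X$.

**Definition 3.** *Imputation is* universal *for $\mathcal H$ if for every $\gamma>0$ there is an $\epsilon>0$ with the following property. For every $m$ there is an $n$ such that each subproblem with a proper $(m,\epsilon)$-learner has an $(n,\gamma)$-imputer.*

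We can now state the main result.

**Theorem 1.** *Let $Y$ be finite, and let the loss be symmetric or identifiable. Then imputation is universal for $\mathcal H$ if and only if $\mathcal H$ is online learnable. In particular, for the binary 0–1 loss, imputation is universal if and only if $\mathcal H$ has finite Littlestone dimension.*

*If $\mathcal H$ is not online learnable, universality already fails for binary features and known missing-at-random mechanisms.*

Definitions 1–3 involve only i.i.d. data, so one might have expected the VC dimension to govern the answer. Theorem 1 shows that it does not. The negative direction concerns subproblems: it may pass to a subclass and choose the encoding. We make no claim that every class that is not online learnable fails in its native encoding. The next two sections give the two directions in quantitative form.

## 4 Learners Can Be Converted into Imputers

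For symmetric losses, the conversion preserves the accuracy up to a constant factor and also applies to improper learners.

**Theorem 2.** *Let the loss be symmetric, and suppose that $\mathcal H$ has an $(m,\epsilon)$-learner with outputs in a class $\mathcal G$. Then, for all integers $r\ge1$ and $n\ge rm$, it has an $(n,\gamma)$-imputer with*
$$\gamma=8\epsilon+8\rho_{\mathcal G}(r)+u_{\mathcal H}(n). \tag{2}$$

For convex losses there is an additional difficulty. A learner only locates the minimum of the risk, while an imputer must reproduce the risk everywhere. The next result shows that the first ability still implies the second.

**Theorem 3.** *Let the loss be $(\kappa,q)$-identifiable, and suppose that $\mathcal H$ has a proper $(m,\epsilon)$-learner with $\epsilon\le1$. Then, for all integers $r\ge1$ and $n\ge r\,(16m^2\ln q+4m\ln(2/\epsilon))$, it has an $(n,\gamma)$-imputer with*
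$$\gamma=250\,\kappa^{-1/2}\epsilon^{1/4}+8\rho_{\mathcal H}(r)+u_{\mathcal H}(n). \tag{3}$$

Neither bound involves a missing rate or a probability of observing a complete row. The missingness enters only through $m$ and $\epsilon$. We record the two main special cases.

**Corollary 1.** *For the binary 0–1 loss, any $(m,\epsilon)$-learner, proper or not, yields an $(n,O(\epsilon))$-imputer with $n=m\lceil\ln(2|X|)/\epsilon^2\rceil$. If the learner is proper, $\ln(2|X|)$ may be replaced by $d^*+1$, where $d^*$ is the Littlestone dimension of the dual class.*

**Corollary 2.** *Let $\phi$ map $X$ into the unit ball of a Hilbert space, and let $\mathcal H\subseteq\{\langle w,\phi(\cdot)\rangle:\|w\|\le1\}$. For the squared or logistic loss, any proper $(m,\epsilon)$-learner with $\epsilon\le1/2$ yields an $(n,O(\epsilon^{1/4}))$-imputer with $n=O(m^2\epsilon^{-1/2}\ln^4(1/\epsilon))$. The constants are absolute for the squared loss and depend only on $B$ for the logistic loss.*

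By Corollary 1, a binary class on $\{0,1\}^d$ is learnable with sample size polynomial in $d$ and the inverse accuracy if and only if it is imputable with such a sample size. This holds for every missingness model.

Our imputers depend on $\mathcal H$. However, one dataset can serve many classes at a logarithmic cost.

**Corollary 3.** *Suppose that $\mathcal H_1,\dots,\mathcal H_k$, each with its own loss, have $(n,\gamma)$-imputers under the same missingness model, and let $\delta\in(0,1)$. From $n\lceil8\ln(k/\delta)\rceil$ observed rows, with underlying complete dataset $S$, one can construct a single completion $T$ such that, with probability at least $1-\delta$,*
$$\max_i\|T-\mathcal D\|_{\mathcal H_i}\le24\gamma+\max_i\|S-\mathcal D\|_{\mathcal H_i}.$$

The next statement shows that two of our restrictions are needed. Its part (b) applies Definitions 1 and 2 to a fixed label-dependent mechanism, which lies outside the models of Section 2.

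**Proposition 1.** *For every $k\ge1$ there is a binary class of Littlestone and dual Littlestone dimension one, on a domain of size $2^k$, that has the following learners for the 0–1 loss, each with $m=O(\epsilon^{-2}\ln(1/\epsilon))$ for all $\epsilon\le1/2$:*

*(a) an improper learner, under a known missing-completely-at-random mechanism;*

*(b) a proper learner, under a known label-dependent mechanism.*

*In both cases, every $(n,\gamma)$-imputer has $\gamma\ge1-2^{n-k}$.*

By (a), the factor $\ln(2|X|)$ in Corollary 1 has the optimal order for improper learners, and Definition 3 must refer to proper ones. By (b), the constraints $K_x$ cannot be allowed to depend on the label.

## 5 Thresholds Are Learnable but not Imputable

We now construct the mechanism behind the negative half of Theorem 1. Let $d_0=0$ and $d_k=d_{k-1}+2^{d_{k-1}}$, and put $X_k=\{0,\dots,2^{d_k}-1\}$. The instance space is $X_L$. The features of an integer are its binary digits, numbered from the least significant one.

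For $1\le k\le L$, *block $k$* consists of the digits $d_{k-1},\dots,d_k-1$. It has one digit for each $u\in X_{k-1}$, namely digit $d_{k-1}+u$, which we call *cell $u$*.

Fix $p\in(0,1/4]$. In each row, every block is *hit* with probability $p$, independently of everything else. The blocks are then processed in the order $k=1,\dots,L$.

1. Let $C_{k-1}$ be the set of all $u\in X_{k-1}$ that agree with the visible digits of blocks $1,\dots,k-1$. In particular, $C_0=\{0\}$.
2. If block $k$ is hit, hide its cells $u\in C_{k-1}$. Otherwise, hide nothing in it.

Fix two predictions $a,b\in W$. For $0\le t\le2^{d_L}$, let $h_t(x)=a$ if $x<t$, and $h_t(x)=b$ otherwise. Let $\mathcal H_L$ be the class of these thresholds.

**Theorem 4.** *This mechanism is missing at random, ignores the label, and hides each feature with probability at most $p$. For every loss with values in $[0,1]$ and every $L$:*

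*(i) for each $\epsilon\le1/2$, the class $\mathcal H_L$ has a proper $(m,\epsilon)$-learner with $m\le C\epsilon^{-2}\ln(1/\epsilon)$, where $C$ is an absolute constant;*

*(ii) every $(n,\gamma)$-imputer for $\mathcal H_L$ satisfies*
$$\gamma\ge\Delta(a,b)\,\bigl(1-e^{-Lp^n/2}\bigr). \tag{4}$$

For the 0–1 loss with $a\ne b$, we have $\Delta(a,b)=1$. The learner is then within a logarithmic factor of the complete-data sample size, whatever the value of $L$. In contrast, at any fixed sample size, the lower bound on the imputation error tends to one as $L$ grows.

The separation is qualitative. The number of features is a tower in $L$, so for fixed $p$ and $\gamma=1/2$, Eq. (4) only gives $n=\Omega(\log\log^*|X_L|)$. The exact worst-case overhead for proper learners remains open.

## 6 Illustrative Example

A small case shows how the mechanism works. Let $L=3$, so that the blocks are digit $0$, digits $1$–$2$ and digits $3$–$10$. Consider one row with $x=4$ and another with $x'=5$. Suppose that in both rows exactly blocks 2 and 3 are hit.

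For $x=4$ we have $C_1=\{0\}$, so digit 1 is hidden. Then $C_2=\{4,6\}$, so digits 7 and 9 are hidden. For $x'=5$ we have $C_1=\{1\}$, so digit 2 is hidden. Then $C_2=\{1,5\}$, so digits 4 and 8 are hidden. The two hidden sets are disjoint. The rows therefore fill each other's gaps and reveal the separating threshold $t=5$.

On the other hand, every row with $x=4$ whose third block is hit hides digit 7. No number of such rows distinguishes $4$ from $132$. Rows from different points complement each other, while rows from the same point share a blind spot. A learner only has to separate different points, but an imputer also has to locate a single one.

## 7 Conclusion

Under the assumptions of Section 2, proper learning from incomplete data reduces to imputation across all subproblems of a class exactly when the class is online learnable. For binary classification with categorical features, and for norm-bounded kernel models, the reduction has polynomial sample overhead. Natural next questions are the optimal overhead, the best exponent of $\epsilon$ in Eq. (3), and the conditions under which the imputer can be computed efficiently.

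## Proofs

Throughout, we write $\|\cdot\|$ for $\|\cdot\|_{\mathcal H}$.

### A. From distinguishers to imputers

The first lemma combines the generator–discriminator scheme of [6, 11] with a projection onto the completions.

**Lemma 1.** *Suppose that a procedure, given any distribution $P$ on $Z$ and $b$ observed rows from any source, returns $g,g'\in\mathcal G$ with*
$$\mathbb E\,(\mathcal D-P)(l_g-l_{g'})\ge\|\mathcal D-P\|-s. \tag{5}$$
*Then, for $n\ge rb$, there is an $(n,\ 2s+8\rho_{\mathcal G}(r)+u_{\mathcal H}(n))$-imputer.*

*Proof.* Consider the game in which the player chooses a distribution $P_t$ on $Z$, the opponent chooses $f_t=l_{g_t}-l_{g'_t}$ with $g_t,g'_t\in\mathcal G$, and the player gains $P_t(f_t)$. The relevant sequential Rademacher complexity is at most $2\rho_{\mathcal G}(r)$, by subadditivity and (R3). By (R1) and compactness of the simplex, the player has a strategy such that, against every opponent,
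$$\max_{z\in Z}\sum_{t=1}^rf_t(z)-\sum_{t=1}^rP_t(f_t)\le4r\rho_{\mathcal G}(r).$$
In particular, $\sum_t(\mathcal D-P_t)(f_t)\le4r\rho_{\mathcal G}(r)$.

Run this strategy, obtaining $f_t$ by applying the given procedure to $P_t$ and a fresh batch of $b$ rows. Since $P_t$ depends only on earlier rounds, Eq. (5) holds conditionally on them. For $\bar P=\frac1r\sum_tP_t$, convexity gives
$$\mathbb E\|\mathcal D-\bar P\|\le\frac1r\sum_t\mathbb E\|\mathcal D-P_t\|\le s+4\rho_{\mathcal G}(r).$$

Output a completion $T$ of all $n$ rows that minimizes $\|T-\bar P\|$. The true dataset $S$ is one of the completions, so
$$\|T-\mathcal D\|\le\|S-\bar P\|+\|\bar P-\mathcal D\|\le\|S-\mathcal D\|+2\|\bar P-\mathcal D\|.$$
Taking expectations proves the claim. ∎

**Proof of Theorem 2.** Given $P$ and $m$ rows, replace each row independently, with probability $1/2$, by a simulated row from $P$ with its label flipped. By (S1)–(S3), the result is an i.i.d. sample from a source. By symmetry of the loss, the risk of any model $g$ under this source is $\frac12+\frac12(\mathcal D-P)(l_g)$. The learner therefore returns $g'$ with
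$$\mathbb E(\mathcal D-P)(l_{g'})\le\inf_{h\in\mathcal H}(\mathcal D-P)(l_h)+2\epsilon.$$
Now flip all labels in this sample and run the learner again. The risk becomes $\frac12-\frac12(\mathcal D-P)(l_g)$, so the new output $g$ satisfies
$$\mathbb E(\mathcal D-P)(l_g)\ge\sup_{h\in\mathcal H}(\mathcal D-P)(l_h)-2\epsilon.$$
Subtracting gives Eq. (5) with $s=4\epsilon$ and $b=m$. Apply Lemma 1. ∎

### B. Identifiable losses

In this part we assume the hypotheses of Theorem 3 and put $\beta=25\kappa^{-1/2}\epsilon^{1/4}$. We may assume that $\beta<1$, since every completion has error at most 2.

The *affinity* of two distributions $\pi,\pi'$ on a finite set is $\sum_\omega\sqrt{\pi(\omega)\pi'(\omega)}$. The affinity of two sources is that of the laws of their observed rows. The next lemma shows that a learner forces *all* risk differences to agree on sources that are hard to distinguish. Its proof is an approximate version of the envelope argument from mechanism design [16].

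**Lemma 2.** *If two sources with data distributions $\mathcal D,\mathcal D'$ have affinity at least $1-1/(8m)$, then $\|\mathcal D-\mathcal D'\|\le\beta$.*

*Proof.* Fix $h_0,h_1\in\mathcal H$, and let $\mu$ be the $X$-marginal of $(\mathcal D+\mathcal D')/2$. For $i\in\{0,1\}$, let $Q_i$ be the law of $(x,y)$ with $x\sim\mu$ and $y\sim\eta_{h_i(x)}$. Put $Q_\theta=(1-\theta)Q_0+\theta Q_1$ and $\lambda=\sqrt\kappa\,\epsilon^{1/4}/2\le1/2$. Define
$$F_\theta(h)=(1-\lambda)R_{Q_\theta}(h)+\lambda R_{\mathcal D}(h),\qquad V(\theta)=\inf_{h\in\mathcal H}F_\theta(h),$$
and define $F'_\theta$ and $V'$ in the same way from $\mathcal D'$.

*Step 1: a common near-minimizer.* The functions $F_\theta$ and $F'_\theta$ are the risks under two sources, obtained by mixing the given ones with a common source for $Q_\theta$. Affinity is jointly concave, so these mixtures have affinity at least $1-1/(8m)$. Their $m$-fold products have affinity at least $7/8$. The total variation distance between the products is thus at most $\sqrt{1-(7/8)^2}<1/2$.

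The two laws of the learner's output therefore share mass greater than $1/2$. Both excess risks are nonnegative, because the learner is proper. Their sum has integral at most $2\epsilon$ over the shared mass. Hence some $g_\theta\in\mathcal H$ satisfies
$$F_\theta(g_\theta)\le V(\theta)+4\epsilon,\qquad F'_\theta(g_\theta)\le V'(\theta)+4\epsilon.$$

*Step 2: telescoping.* Let $N=\lceil\epsilon^{-1/2}/2\rceil\le\epsilon^{-1/2}$ and $\theta_j=j/N$. Put $c_j=(1-\lambda)(Q_1-Q_0)(l_{g_{\theta_j}})\in[-1,1]$. Evaluating $F_{\theta_{j+1}}$ at $g_{\theta_j}$, and $F'_{\theta_j}$ at $g_{\theta_{j+1}}$, gives
$$V(\theta_{j+1})\le V(\theta_j)+4\epsilon+\frac{c_j}N,\qquad V'(\theta_j)\le V'(\theta_{j+1})+4\epsilon-\frac{c_{j+1}}N.$$
Summing both inequalities over $0\le j<N$, we obtain
$$V(1)-V(0)+V'(0)-V'(1)\le8\epsilon N+\frac{c_0-c_N}N\le12\sqrt\epsilon. \tag{6}$$

*Step 3: the endpoints.* Fix $i\in\{0,1\}$ and $h\in\mathcal H$, and let $\tau^2=\mathbb E_\mu\Delta(h(x),h_i(x))^2$. The $X$-marginal of $\mathcal D$ is at most $2\mu$, so $|R_{\mathcal D}(h)-R_{\mathcal D}(h_i)|\le\sqrt2\,\tau$ by the Cauchy–Schwarz inequality. By Eq. (1),
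$$F_i(h)-F_i(h_i)\ge\frac{\kappa\tau^2}2-\sqrt2\,\lambda\tau\ge-\frac{\lambda^2}\kappa.$$
Thus $F_i(h_i)-\lambda^2/\kappa\le V(i)\le F_i(h_i)$, and the same holds for $F'$ and $V'$. When these bounds are substituted into Eq. (6), the terms involving $Q_0$ and $Q_1$ cancel. Dividing by $\lambda$ leaves
$$(\mathcal D-\mathcal D')(l_{h_1}-l_{h_0})\le\frac{12\sqrt\epsilon}\lambda+\frac{2\lambda}\kappa=\beta.$$
Since $h_0$ and $h_1$ were arbitrary, the lemma follows. ∎

We next turn this into an estimator by the classical testing method [10]; see also [18]. We use Le Cam's theorem [14, Chapter 16]: if two compact convex sets of distributions on a finite set have all cross affinities at most $A$, then some test based on $k$ i.i.d. observations separates them with both error probabilities at most $A^k$.

**Lemma 3.** *For fixed $g,g'\in\mathcal H$, there is an estimator of $\mathcal D(l_g-l_{g'})$ from $k$ observed rows whose error exceeds $2\beta$ with probability at most $(2/\beta)e^{-k/(8m)}$, for every source.*

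*Proof.* Write $\psi=\mathcal D(l_g-l_{g'})\in[-1,1]$. Let $J=\lceil1/\beta\rceil\le2/\beta$ and $a_j=-1+2\beta j$. For $0\le j<J$, consider the sources with $\psi\le a_j$ and those with $\psi\ge a_{j+1}$. Their observed laws form two compact convex sets, whose cross affinities are below $1-1/(8m)$ by Lemma 2. So some test separates them with error at most $e^{-k/(8m)}$. If one of the sets is empty, use a constant test.

Run all $J$ tests, let $I$ be the number that choose the upper set, and output $a_I$. Suppose that $\psi\in[a_i,a_{i+1}]$ with $0\le i<J$. Outside an event of probability at most $Je^{-k/(8m)}$, all tests with $j<i$ choose the upper set and all tests with $j>i$ choose the lower one. Then $I\in\{i,i+1\}$. ∎

**Proof of Theorem 3.** We construct the procedure required by Lemma 1. Its first step runs the learner on all labelings of a sample, an idea taken from Hopkins et al. [12].

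Given $P$ and $m$ rows, replace each row independently, with probability $1/2$, by a simulated row from $P$. Discard the labels and fix the learner's random seed. Run the learner on all $q^m$ labelings with values in $Y_0$, and let $\mathcal C\subseteq\mathcal H$ be the set of outputs.

Let $\mu$ be the $X$-marginal of $(\mathcal D+P)/2$, and fix $h\in\mathcal H$. For the analysis only, label each row by $y\sim\eta_{h(x)}$, where $x$ is its complete feature vector. By (S1)–(S3), this gives an i.i.d. sample from a source. Its labeling is among those enumerated, so the corresponding output $g$ lies in $\mathcal C$. The learner's guarantee and Eq. (1) give
$$\mathbb E\,\mathbb E_\mu\Delta(g(x),h(x))^2\le\epsilon/\kappa .$$
Moreover, $|(\mathcal D-P)(l_g-l_h)|\le2\,\mathbb E_\mu\Delta(g(x),h(x))$. By Jensen's inequality,
$$\mathbb E\min_{g\in\mathcal C}|(\mathcal D-P)(l_g-l_h)|\le2\sqrt{\epsilon/\kappa}.$$
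Applying this to two models $h,h'$ and taking the supremum over them yields
$$\mathbb E\max_{g,g'\in\mathcal C}(\mathcal D-P)(l_g-l_{g'})\ge\|\mathcal D-P\|-4\sqrt{\epsilon/\kappa}. \tag{7}$$

Now take $k=\lceil8m(2m\ln q+\ln(16/\beta^2))\rceil$ fresh rows, and apply Lemma 3 to each of the at most $q^{2m}$ pairs in $\mathcal C$. With probability at least $1-\beta/8$, all the estimates are accurate to $2\beta$. Return the pair that maximizes its estimate minus the known number $P(l_g-l_{g'})$.

The returned pair is within $4\beta$ of the maximum in Eq. (7) when all estimates are accurate, and it is always within 4 of it. Since $4\sqrt{\epsilon/\kappa}+4\beta+\beta/2\le5\beta$, Eq. (5) holds with $s=5\beta$. Finally, $16/\beta^2\le\epsilon^{-1/2}$, so the number of rows used is
$$b=m+k\le16m^2\ln q+4m\ln(2/\epsilon).$$
Lemma 1 gives Eq. (3). ∎

### C. The corollaries and Proposition 1

**Proof of Corollary 1.** Apply Theorem 2 with $\mathcal G$ the set of all classifiers and $r=\lceil\ln(2|X|)/\epsilon^2\rceil$. By (R3), $\rho_{\mathcal G}(r)\le\sqrt2\,\epsilon$.

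For a proper learner, take $\mathcal G=\mathcal H$. Binary classes of Littlestone dimension $d^*$ have sequential Rademacher complexity $O(\sqrt{d^*/r})$ [1]. Since $l_g(x,y)=(1-yg(x))/2$, this gives $\rho_{\mathcal H}(r)=O(\sqrt{(d^*+1)/r})$.

It remains to bound $u_{\mathcal H}(n)$. Let $v$ be the VC dimension. The classical bounds [4, Chapters 4–5] state that $u_{\mathcal H}(n)=O(\min\{1,\sqrt{v/n}\})$, and that every learner using $m$ complete rows has worst-case expected excess risk $\Omega(\min\{1,\sqrt{v/m}\})$. The lower bound applies to our learner, because complete rows can be masked artificially. As $n\ge m$, we get $u_{\mathcal H}(n)=O(\epsilon)$. ∎

**Proof of Corollary 2.** Both losses are Lipschitz jointly in $(a,y)\in[-1,1]^2$. The dual loss class is contained in the composition of $l$ with two classes: the maps $w\mapsto\langle w,v\rangle$ on the unit ball, with $\|v\|\le1$, and the constants in $[-1,1]$. Each has sequential Rademacher complexity between $1/r$ and $1/\sqrt r$.

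The contraction lemma [19, Lemma 4] bounds the complexity of the composition by the sum of these two complexities, multiplied by the Lipschitz constant and by $O(\ln^{3/2}(er))$. Hence $\rho_{\mathcal H}(r)=O(r^{-1/2}\ln^{3/2}(er))$. The usual Rademacher bound gives $u_{\mathcal H}(n)=O(n^{-1/2})$. Apply Theorem 3 with $r=\lceil\epsilon^{-1/2}\ln^3(1/\epsilon)\rceil$. ∎

**Proof of Corollary 3.** Split the rows into $\lceil8\ln(k/\delta)\rceil$ batches of size $n$, and run the $i$-th imputer on every batch. By Markov's inequality, each output is within $4\gamma$ of $\mathcal D$ in $\|\cdot\|_{\mathcal H_i}$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the outputs have this property, except with probability $\delta/k$.

Let $P_i$ be an output that is within $8\gamma$ of more than half of the outputs, if there is one. On the event above such an output exists, and $\|P_i-\mathcal D\|_{\mathcal H_i}\le12\gamma$. Choose a completion $T$ of all the rows that minimizes $\max_i\|T-P_i\|_{\mathcal H_i}$. Comparing $T$ with $S$ as in Lemma 1, and taking a union bound over $i$, proves the claim. ∎

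**Proof of Proposition 1.** Let $X=\mathbb F_2^k$, with one feature $x^{(s)}=(-1)^{x\cdot s}$ for each $s\in\mathbb F_2^k$. Let $\mathcal H$ consist of the constant $-1$ and the classifiers that are positive at exactly one point. In (a), a single uniformly random feature is visible. In (b), the same holds for negative rows, while positive rows are complete.

In both cases, each row supplies $x^{(s)}$ for an independent uniform $s$, which we draw ourselves when the row is complete. For $v\in X$, the sign $yx^{(s)}(-1)^{v\cdot s}$ has mean $c(v)=\mathcal D(v,1)-\mathcal D(v,-1)$. Let $\hat c(v)$ be its average over $m$ rows. Every classifier $g$ satisfies
$$R_{\mathcal D}(g)=\mathcal D(y=1)-\sum_{v:\,g(v)=1}c(v).$$

In (a), predict $1$ exactly where $\hat c(v)>\epsilon/4$. By Hoeffding's inequality, a point with $c(v)<0$ is included with probability at most $e^{-m\epsilon^2/32}$. A point with $c(v)\ge\epsilon/2$ is omitted with at most the same probability. Since $\sum_v|c(v)|\le1$, the expected excess risk is at most $\epsilon/2+2e^{-m\epsilon^2/32}$.

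In (b), take as candidates the constant and the singletons of the positive rows in a first batch of $m$ rows. Choose among them using $\hat c$ on a second batch. If $c^*=\max_vc(v)>0$, the expected cost of missing the best singleton is at most $c^*e^{-mc^*}\le1/m$. The selection costs $O(\sqrt{\ln(2m)/m})$.

For the lower bound, let $\mathcal D$ be the point mass at $(x,-1)$, with $x$ uniform. Given $n$ observed rows, $x$ is uniform on an affine subspace of dimension at least $k-n$. So the expected fraction of imputed rows equal to $x$ is at most $2^{n-k}$. Comparing the singleton at $x$ with the constant gives $\gamma\ge1-2^{n-k}$. ∎

### D. Thresholds

The mechanism of Section 5 was suggested by the intersection properties of cosets in Otto's acyclic groups [17]. No result about those groups is needed.

Write $v_k(x)$ for the integer spelled by block $k$ of $x$. The set $C_{k-1}$ always contains $x\bmod2^{d_{k-1}}$. Hence a hit block has at least one hidden cell, and the observed row reveals which blocks were hit.

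**Lemma 4.** *There is a map from pairs of observed rows to $X_L$ with the following property. Let $x<x'$, and let $j$ be the highest block in which they differ. If block $j$ is hit in neither of their rows, then the map returns $t$ with $x<t\le x'$.*

*Proof.* Let $C_k$ and $C'_k$ be the sets associated with the two rows. Block $j$ is fully visible in both rows and differs between them, so $C_j\cap C'_j=\emptyset$. For $k\ge j$, reduction modulo $2^{d_j}$ maps $C_k$ into $C_j$ and $C'_k$ into $C'_j$. Hence $C_k\cap C'_k=\emptyset$ for all $k\ge j$. It follows that no digit above block $j$ is hidden in both rows.

The map first finds the highest block in which the rows visibly disagree, which is $j$. It reads each higher digit from a row in which that digit is visible. These digits are common to $x$ and $x'$. It fills block $j$ with the larger of the two observed values, which is $v_j(x')$, and sets all lower digits to zero. The resulting integer lies in $(x,x']$. On inputs for which these steps cannot be carried out, the map returns $0$. ∎

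**Lemma 5.** *For each $0\le t\le2^{d_L}$ there is a function $e_t$ of the observed row with $|e_t|\le2$ and $\mathbb E[e_t\mid x,y]=\mathbb 1[x<t]$.*

*Proof.* For $t=2^{d_L}$, take $e_t=1$. Otherwise, let $B_k=\mathbb 1[\text{block }k\text{ is not hit}]/(1-p)$, and set
$$e_t=\sum_{k=1}^LB_k\,\mathbb 1[v_k(x)<v_k(t)]\prod_{i>k}\bigl(1-B_i\,\mathbb 1[v_i(x)\ne v_i(t)]\bigr).$$
This expression uses only blocks that are not hit. The $B_k$ are independent with mean one, so the conditional expectation is
$$\sum_k\mathbb 1[v_k(x)<v_k(t)]\prod_{i>k}\mathbb 1[v_i(x)=v_i(t)]=\mathbb 1[x<t].$$
A block contributes to the sum only if it is not hit and differs from the corresponding block of $t$. The $s$-th such block from the top contributes at most $p^{s-1}/(1-p)^s$ in absolute value. Therefore $|e_t|\le1/(1-2p)\le2$. ∎

**Proof of Theorem 4.** The mechanism ignores the label, and a digit is hidden only if its block is hit. Consider a possible observed row with $j$ hit blocks, and any $x'$ that agrees with its visible digits. By induction on the blocks, the same hits applied to $x'$ produce the same observed row. Its probability is thus $p^j(1-p)^{L-j}$ for every compatible $x'$. This is the missing-at-random property.

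*(i)* Let $\alpha=\epsilon/4$ and $N=\lceil2\alpha^{-2}\ln(1/\alpha)\rceil$. Apply Lemma 4 to $N$ disjoint pairs of rows, and add $0$ and $2^{d_L}$ to the resulting list. We claim that, with probability at least $1-\alpha$, the list contains a threshold with excess risk at most $\alpha$.

Let $t^*$ be an optimal threshold, and let $\mu$ be the $X$-marginal of $\mathcal D$. If $\mu(x<t^*)\le\alpha$ or $\mu(x\ge t^*)\le\alpha$, one of the two added thresholds suffices. Otherwise, let $x_-$ be the largest integer with $\mu([x_-,t^*))\ge\alpha$, and let $x_+$ be the smallest integer with $\mu([t^*,x_+])\ge\alpha$.

For $t\in(x_-,x_+]$, the models $h_t$ and $h_{t^*}$ can differ only within $(x_-,t^*)$ or only within $[t^*,x_+)$. Each of these sets has mass below $\alpha$, so every such $t$ suffices.

With probability at least $\alpha^2$, a pair has its first point in $[x_-,t^*)$ and its second point in $[t^*,x_+]$. Given the points, their highest differing block is hit in neither row with probability $(1-p)^2\ge1/2$. In that case Lemma 4 returns some $t\in(x_-,x_+]$. All $N$ pairs fail with probability at most $e^{-N\alpha^2/2}\le\alpha$, which proves the claim.

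To select from the list, put $c(y)=l(a,y)-l(b,y)$. By Lemma 5,
$$R_{\mathcal D}(h_t)=\mathbb E\,l(b,y)+\mathbb E[c(y)e_t],\qquad|c(y)e_t|\le2.$$
Take $N'=\lceil8\alpha^{-2}\ln(2N+4)\rceil$ fresh rows, and return the listed threshold with the smallest average of $c(y)e_t$. By Hoeffding's maximal inequality, the expected largest deviation of these averages is at most $2\sqrt{2\ln(2N+4)/N'}\le\alpha$. The expected excess risk is therefore at most $\alpha+\alpha+2\alpha=\epsilon$. The number of rows is $2N+N'=O(\epsilon^{-2}\ln(1/\epsilon))$.

*(ii)* Choose $y_0$ with $|c(y_0)|=\Delta(a,b)$. Draw $x$ uniformly from $X_L$, and let $\mathcal D$ be the point mass at $(x,y_0)$. Let $J$ be the number of blocks that are hit in all $n$ rows. Then $J$ is determined by the observed rows and has law $\mathrm{Bin}(L,p^n)$.

In each such block $k$, the cell $x\bmod2^{d_{k-1}}$ is hidden in every row. By the missing-at-random property, the conditional law of $x$ given the observed rows is uniform on the integers that agree with all visible digits. There are at least $2^J$ of these. If $T(x)$ denotes the fraction of imputed rows whose features equal $x$, then
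$$\mathbb E\,T(x)\le\mathbb E\,2^{-J}=(1-p^n/2)^L\le e^{-Lp^n/2}.$$
The models $h_x$ and $h_{x+1}$ differ only at $x$, so $\|T-\mathcal D\|\ge\Delta(a,b)(1-T(x))$. Averaging over $x$ proves Eq. (4). ∎

### E. The characterization

We need a real-valued form of the Shelah–Hodges extraction of thresholds from trees. Versions of it appear in [2, 9], and we include the short argument.

**Lemma 6.** *Suppose that a class $\mathcal F$ of $[0,1]$-valued functions $\alpha$-shatters trees of every depth. Then for every $N$ there are $\varphi_1,\dots,\varphi_N\in\mathcal F$ and points $z_1,\dots,z_N$ with $|\varphi_i(z_j)-\varphi_j(z_i)|\ge\alpha/4$ for all $i<j$.*

*Proof.* We show by induction on $N$ that any sufficiently deep shattered tree supplies such points among its nodes. The case $N=1$ is trivial. We use the Ramsey property of trees [2]: for any number of colors and any target depth, every coloring of the nodes of a sufficiently deep complete binary tree contains a monochromatic embedded subtree of the target depth. An embedded subtree of a shattered tree is shattered with the same witnesses.

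Choose any $\varphi_1\in\mathcal F$. Partition $[0,1]$ into finitely many intervals of length at most $\alpha/4$, and color each node $z$ by the interval containing $\varphi_1(z)$. Pass to a deep monochromatic subtree, with root $z_1$ and root witness $s$.

If $\varphi_1(z_1)\le s$, keep the functions with $\varphi(z_1)\ge s+\alpha/2$. Otherwise, keep those with $\varphi(z_1)\le s-\alpha/2$. The kept functions shatter one of the two subtrees below $z_1$. The induction hypothesis, applied to them and to that subtree, provides $\varphi_j,z_j$ for $2\le j\le N$. For these indices, $|\varphi_j(z_1)-\varphi_1(z_1)|\ge\alpha/2$ and $|\varphi_1(z_j)-\varphi_1(z_1)|\le\alpha/4$. The triangle inequality completes the induction. ∎

**Proof of Theorem 1.** *Sufficiency.* Suppose that $\mathcal H$ is online learnable. By (R2), the sequential Rademacher complexities of its loss class and of the dual both tend to zero. They do not increase on passing to a subclass or a subdomain. Together with (R3), this shows that $\rho(r)\to0$ and $u(n)\to0$ uniformly over all subproblems.

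Given $\gamma$, choose $\epsilon\le1$ so that the first term of Eq. (2) or Eq. (3) is at most $\gamma/3$. Choose $r$ so that the second term is at most $\gamma/3$. Given $m$, choose $n$ large enough for Theorem 2 or Theorem 3 to apply and for the third term to be at most $\gamma/3$. This verifies Definition 3.

*Necessity.* Suppose that the loss class $\alpha$-shatters trees of every depth. We show that Definition 3 fails for $\gamma=\alpha/16$.

Let $\epsilon>0$ be arbitrary, and put $p=1/4$ and $\zeta=\min\{\epsilon/4,\alpha/128\}$. Let $m$ be the sample size in Theorem 4(i) for accuracy $\min\{\epsilon/2,1/2\}$. It does not depend on $L$, $a$ or $b$. Given any $n$, choose $L$ with $e^{-Lp^n/2}\le1/2$, and put $M=|X_L|$.

Lemma 6 gives arbitrarily long sequences of models $f_i\in\mathcal H$ and examples $(x_i,y_i)$. Since $Y$ is finite, we may assume that all the $y_i$ equal one label $y^*$. Partition $[0,1]^Y$ into finitely many cubes of side at most $\zeta$. Color each pair $i<j$ by the two cubes that contain the vectors $l(f_j(x_i),\cdot)$ and $l(f_i(x_j),\cdot)$. By Ramsey's theorem, there is a monochromatic subsequence of length $2M+1$. Reindex it as $0,\dots,2M$.

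Put $a=f_1(x_0)$ and $b=f_0(x_1)$, so that $|l(a,y^*)-l(b,y^*)|\ge\alpha/4$. For $u\in X_L$ and $0\le t\le M$, we have $u<t$ exactly when $2u+1<2t$. Hence
$$|l(f_{2t}(x_{2u+1}),y)-l(h_t(u),y)|\le\zeta\qquad\text{for all }y\in Y. \tag{8}$$
Since $2\zeta<\alpha/4$, Eq. (8) implies that the points $x_{2u+1}$ are distinct.

Consider the subproblem with these points, where $x_{2u+1}$ is encoded by the binary digits of $u$. Take the subclass $\{f_{2t}:0\le t\le M\}$ and the mechanism of Section 5. Run the learner of Theorem 4(i), and return $f_{2t}$ in place of $h_t$. By Eq. (8), this is a proper learner with $m$ rows and expected excess risk at most $\epsilon/2+2\zeta\le\epsilon$.

By Eq. (8) again, the seminorms of $T-\mathcal D$ for this subclass and for $\mathcal H_L$ differ by at most $4\zeta$. Theorem 4(ii) therefore shows that every imputer using $n$ rows has worst-case expected error at least
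$$\frac\alpha8-4\zeta\ge\frac{3\alpha}{32}>\gamma .$$
Since $\epsilon$ and $n$ were arbitrary, imputation is not universal for $\mathcal H$. ∎

## References

1. Alon, N., Ben-Eliezer, O., Dagan, Y., Moran, S., Naor, M., Yogev, E.: Adversarial laws of large numbers and optimal regret in online classification. In: STOC (2021)
2. Alon, N., Livni, R., Malliaris, M., Moran, S.: Private PAC learning implies finite Littlestone dimension. In: STOC (2019)
3. Anderson, A., Benedikt, M.: From learnable objects to learnable random objects. arXiv:2504.00847 (2025)
4. Anthony, M., Bartlett, P.L.: Neural Network Learning: Theoretical Foundations. Cambridge University Press (1999)
5. Ayme, A., Boyer, C., Dieuleveut, A., Scornet, E.: Naive imputation implicitly regularizes high-dimensional linear models. In: ICML (2023)
6. Bousquet, O., Livni, R., Moran, S.: Synthetic data generators – sequential and private. In: NeurIPS (2020)
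7. Bullins, B., Hazan, E., Koren, T.: The limits of learning with missing data. In: NeurIPS (2016)
8. Campagner, A.: Missing but not missed: On learnability under imputation. In: ECML PKDD (2025)
9. Daskalakis, C., Golowich, N.: Fast rates for nonparametric online learning: From realizability to learning in games. In: STOC (2022)
10. Donoho, D.L., Liu, R.C.: Geometrizing rates of convergence, II. The Annals of Statistics **19**(2) (1991)
11. Gupta, A., Hardt, M., Roth, A., Ullman, J.: Privately releasing conjunctions and the statistical query barrier. SIAM Journal on Computing **42**(4) (2013)
12. Hopkins, M., Kane, D.M., Lovett, S., Mahajan, G.: Realizable learning is all you need. In: COLT (2022)
13. Kou, Y., Wang, Y., Meka, R.: Learning with erasures. arXiv:2612.39885
14. Le Cam, L.: Asymptotic Methods in Statistical Decision Theory. Springer (1986)
15. Le Morvan, M., Josse, J., Scornet, E., Varoquaux, G.: What's a good imputation to predict with missing values? In: NeurIPS (2021)
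16. Milgrom, P., Segal, I.: Envelope theorems for arbitrary choice sets. Econometrica **70**(2) (2002)
17. Otto, M.: Highly acyclic groups, hypergraph covers, and the guarded fragment. Journal of the ACM **59**(1) (2012)
18. Polyanskiy, Y., Wu, Y.: Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616 (2019)
19. Rakhlin, A., Sridharan, K., Tewari, A.: Online learning via sequential complexities. Journal of Machine Learning Research **16** (2015)
20. Ray Choudhury, J., Verchand, K.A., Samworth, R.J., Pananjady, A.: Assumption-lean logistic regression with missing covariates. arXiv:2610.07292 (2026)
21. Rubin, D.B.: Multiple Imputation for Nonresponse in Surveys. Wiley (1987)
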